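# A robust alternative theorem for linear inequalities with tame polynomial uncertainty, with applications to multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Chuong's robust alternative theorem to systems that carry, besides an affine spectrahedral perturbation, an additive polynomial perturbation ranging over a compact algebraic manifold, possibly nonconvex and possibly with smooth boundary. For a feasible system satisfying a closed cone condition and a local condition called tameness, one system of linear matrix inequalities, of fixed order, is an exact certificate for all choices of the strict inequalities. Both conditions hold for generic data of degree $D\ge10$ when there are at most five decision variables, or at most nine if the manifolds have no boundary. Both bounds are sharp for this certificate. From twelve variables on, there are open sets of data over the sphere with no exact semidefinite certificate that is affine in the strict inequality. Optimality and duality results for robust multiobjective problems follow.

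*Keywords:* Alternative theorem; Robust optimization; Linear matrix inequality; Sums of squares; Multiobjective optimization

## 1. Introduction

We study the *uncertain linear inequality* system

$$x\in\mathbb R^n,\quad a_j(v_j,u_j)^\top x\le b_j(v_j,u_j),\quad j=1,\dots,q,\tag{SU}$$

whose coefficients have the form

$$a_j(v,u):=a_j^0(v)+\sum_{i=1}^s u^ia_j^i,\qquad b_j(v,u):=b_j^0(v)+\sum_{i=1}^s u^ib_j^i .$$

The vectors $(a_j^i,b_j^i)\in\mathbb R^{n+1}$, $i\ge1$, are fixed, and $(a_j^0,b_j^0):\mathbb R^m\to\mathbb R^{n+1}$ is a polynomial map of degree at most $D$. The parameters $v_j$ and $u_j$ are only known to lie in sets $V_j$ and $U_j$. The *robust* counterpart [2] of (SU) is

$$x\in\mathbb R^n,\quad a_j(v,u)^\top x\le b_j(v,u),\quad\forall (v,u)\in V_j\times U_j,\ j=1,\dots,q.\tag{SR}$$

Chuong [5, Theorem 2.1] treated constant $a_j^0,b_j^0$ and compact spectrahedra $U_j$. Assuming feasibility and a closed cone condition, he showed that (SR) is incompatible with finitely many strict linear inequalities exactly when a system of linear matrix inequalities (LMIs) is solvable.

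For polynomial data, the natural certificate is a moment relaxation [12]. See [8] for such relaxations of linear semi-infinite programs, and [7] for recent alternative theorems with universal quantifiers. The difficulty is that *one order* of relaxation must serve for *all* strict inequalities. Marshall [14] and Nie [15] proved finite convergence for a polynomial whose minimizers are nondegenerate. Here, however, a whole family of polynomials is involved, and its degenerate minimizers may survive every small perturbation of the data.

Uniform orders are known under convexity and curvature assumptions, by Helton and Nie [9] and Kriel and Schweighofer [10], and on compact nonsingular curves, by Scheiderer [17]. Some assumption is needed, because convex hulls of polynomial images of surfaces can fail to be projections of spectrahedra [18].

In what follows, the sets

$$U_j:=\Big\{u\in\mathbb R^s\ \Big|\ A_j^0+\sum_{i=1}^su^iA_j^i\succeq0\Big\},\qquad V_j:=\{v\in\mathbb R^m\mid h_j(v)=0,\ g_j(v)\ge0\}\tag{1.1}$$

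are nonempty and compact. The $A_j^i$ are symmetric matrices, $g_j$ is a polynomial, and $h_j$ is a possibly empty vector of polynomials. At each point of $V_j$, the gradients of the active constraints are assumed to be linearly independent. Thus $V_j$ is a manifold with boundary $\partial V_j:=V_j\cap\{g_j=0\}$. Ellipsoids are examples with boundary. Spheres, tori and rotation groups are examples without.

Section 2 proves the alternative theorem, with a uniform order, for feasible systems that satisfy the closed cone condition and are *tame*. Tameness is a local condition that involves no convexity and allows degenerate minimizers. It is automatic in the setting of [5]. For $D\ge10$, both conditions are generic if $n\le5$, or if $n\le9$ and the $V_j$ have no boundary. We then show that 5 and 9 cannot be increased for this certificate. To our knowledge, the uniform bound and both thresholds are new. We give no explicit estimate of the order. Section 3 applies the theorem to robust multiobjective optimization.

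## 2. Robust alternative theorem for linear inequalities with polynomial uncertainty

Let $X$ be the solution set of (SR), and put

$$\Delta:=\operatorname{conv}\{(a_j(v,u),b_j(v,u))\mid (v,u)\in V_j\times U_j,\ j=1,\dots,q\},\qquad C:=\mathbb R_+\Delta .$$

Let $Q_j^k$ be the cone of polynomials $\sigma_0+\sigma_1g_j+\sum_iK_ih_{j,i}$, where $\sigma_0,\sigma_1$ are sums of squares, the $K_i$ are polynomials, and each summand has degree at most $2k$. Its dual cone $(Q_j^k)^*$ consists of the linear functionals on $\mathbb R[v]_{2k}$ that are nonnegative on $Q_j^k$. It is described by linear equations and two LMIs, for the moment matrix and the localizing matrix [12].

Dropping the index $j$, we associate with $V$ the compact manifold

$$M:=\{z=(v,w)\in\mathbb R^{m+1}\mid H(z)=0\},\qquad H(v,w):=(h(v),\,w^2-g(v)).$$

It has no boundary and projects onto $V$, and the components of $H$ have independent gradients on it.

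Let a polynomial $f\ge0$ on $V$ be viewed as a function on $M$. Near a zero at which its Hessian has corank $\kappa$, the splitting lemma gives analytic coordinates in which

$$f=\|y\|^2+\rho(t),\qquad t\in\mathbb R^\kappa .$$

The *reduced germ* $\rho$ is unique up to a change of coordinates. It is nonnegative with zero Hessian, so $\rho=\rho_4+\rho_5+\cdots$ with $\rho_i$ homogeneous of degree $i$.

Finally, for $\xi=(x,\tau)\in\mathbb R^{n+1}$ define the *slack polynomial*

$$f_{j,\xi}(v):=\tau b_j^0(v)-a_j^0(v)^\top x+\min_{u\in U_j}\sum_{i=1}^su^i\big(\tau b_j^i-(a_j^i)^\top x\big).$$

Let $\Xi$ be the compact set of unit vectors $\xi$ with $\tau\ge0$ and $f_{j,\xi}\ge0$ on $V_j$ for all $j$.

**Definition 2.1.** A zero of $f$ on $M$ is *tame* if one of the following holds:

- $\kappa=0$;
- $\kappa=1$ and $\rho\not\equiv0$, that is, the zero is isolated;
- $\kappa=2$ and the binary quartic $\rho_4$ has nonzero discriminant.

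The system (SR) is *tame* if all zeros of $f_{j,\xi}$ are tame for all $j$ and all $\xi\in\Xi$.

Our main result is the following.

**Theorem 2.2** (Robust alternative theorem).

(a) *Let $X\ne\emptyset$, let $C$ be closed, and let* (SR) *be tame. There is an integer $k_0\ge D/2$, depending only on* (SR), *such that for all $k\ge k_0$, all $p\ge1$ and all $(\wp_l,r_l)\in\mathbb R^n\times\mathbb R$, $l=1,\dots,p$, exactly one of the following holds:*

(i) *some $x\in X$ satisfies $\wp_l^\top x<r_l$ for $l=1,\dots,p$;*

(ii)$_k$ *there are $\nu_l\ge0$ with $\sum_l\nu_l=1$, functionals $L_j\in(Q_j^k)^*$ and numbers $\lambda_j^i$ such that*

$$\sum_{l=1}^p\nu_l\wp_l+\sum_{j=1}^q\Big(L_j(a_j^0)+\sum_{i=1}^s\lambda_j^ia_j^i\Big)=0,$$

$$-\sum_{l=1}^p\nu_lr_l-\sum_{j=1}^q\Big(L_j(b_j^0)+\sum_{i=1}^s\lambda_j^ib_j^i\Big)\ge0,$$

$$L_j(1)A_j^0+\sum_{i=1}^s\lambda_j^iA_j^i\succeq0,\qquad j=1,\dots,q.$$

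(b) *Fix $D\ge10$, the sets* (1.1) *and the vectors $(a_j^i,b_j^i)$, $i\ge1$. Suppose that $n\le5$, or that $n\le9$ and every $\partial V_j$ is empty. Then $C$ is closed and* (SR) *is tame for all $(a_j^0,b_j^0)_{j=1}^q$ of degree at most $D$ outside a proper algebraic subset of the coefficient space.*

If each $V_j$ is the point given by $h_j(v)=v$ and $g_j=1$, then every zero has $\kappa=0$, and $L_j$ is a nonnegative multiple of evaluation at $0$. In this case part (a) is [5, Theorem 2.1], for every $n$.

We first collect the known results used in the proof. Here $\mathbb R\{t\}$ is the ring of convergent power series, $\mathfrak m$ is its maximal ideal, and $J(\varphi)$ is the ideal generated by the partial derivatives of $\varphi$.

**Lemma 2.3.**

(F1) (Farkas; see [5, Lemma 2.2].) *If $X\neq\emptyset$ and $a^\top x\le b$ on $X$, then $(a,b)\in\operatorname{cl}(C+\mathbb R_+(0,1))$.*

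(F2) (Schmüdgen [19].) *A polynomial that is positive on $M$ is a sum of squares modulo the ideal $(H)$.*

(F3) (Hilbert; see [3].) *A nonnegative polynomial in one variable, or of degree at most four in two variables, is a sum of squares.*

(F4) ([1].) *The splitting lemma holds with analytic parameters. If $\mathfrak m^{r+1}\subset\mathfrak m^2J(\varphi)$, then every germ with the same $r$-jet as $\varphi$ equals $\varphi$ in suitable coordinates. If $e_1,\dots,e_\mu$ span $\mathbb R\{t\}/J(\varphi)$, then every analytic deformation of $\varphi$ with parameter $c$ equals $\varphi+\sum_i\theta_i(c)e_i$ in coordinates depending analytically on $c$, where the $\theta_i$ are analytic and vanish at the initial parameter.*

(F5) (Preparation theorem [13].) *If $E$ is a finite $\mathbb R\{t,c\}$-module and $E/(c)E$ is finite dimensional, then any lift of a basis of $E/(c)E$ generates $E$ over $\mathbb R\{c\}$.*

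The main step is a uniform version, for tame zeros, of Scheiderer's local–global principle [16]. Step 4 of its proof adapts a device from [4,11].

**Lemma 2.4.** *Let $\mathcal F\subset\mathbb R[v]_D$ be a compact set of polynomials that are nonnegative on $V$ and have only tame zeros. Then $\mathcal F\subset Q^k$ for some $k$.*

**Proof.** It suffices to show that every sequence $f_N\to f$ in $\mathcal F$ has a subsequence with representations $f_N=\sigma_N+K_N^\top H$ of bounded degree, where $\sigma_N$ is a sum of squares in $z=(v,w)$. Indeed, reducing modulo $w^2-g$ and keeping the part free of $w$ then places this subsequence in one $Q^k$. This rules out a sequence with $f_N\notin Q^N$.

We will use the following consequence of (F2):

(∗) If $e_N\to e$ in a finite-dimensional space of polynomials and $e>0$ on $M$, then the $e_N$ have such representations, of bounded degree, for large $N$.

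To see this, enclose $e$ in the interior of a simplex whose vertices are positive on $M$.

Tame zeros are isolated, so the zero set $Z$ of $f$ on $M$ is finite. By (∗) we may assume $Z\ne\emptyset$. Let $F(\cdot\,;c)$ be the polynomial $f$ with its coefficient vector shifted by $c$, so that $f_N=F(\cdot\,;c_N)$ and $c_N\to0$. Call a sequence of real analytic germs *convergent* if it converges uniformly on a fixed complex neighbourhood. We pass to subsequences freely.

*Step 1: near each $\bar z\in Z$ we have $f_N=\gamma_N^\top\gamma_N$ on $M$, for a convergent sequence of vectors $\gamma_N$.*

By (F4), $F=\|y\|^2+\rho(t;c)$ in coordinates depending analytically on $c$. Moreover, $\rho(\cdot\,;c_N)\ge0$ on a fixed neighbourhood of $0$. If $\kappa=0$, take the square root of this number.

If $\kappa=1$, Weierstrass preparation gives $\rho(t;c)=e(t;c)P_c(t)$, where $e>0$ and $P_c$ is a monic polynomial tending to an even power of $t$ as $c\to0$.

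If $\kappa=2$, then $\rho_4$ is nonnegative with simple roots, hence positive definite. Its two partial derivatives are coprime cubics, so $\mathfrak m^5\subset\mathfrak m^2J(\rho_4)$. By (F4), a further change of coordinates gives $\rho(t;c)=P_c(t)$, where $P_c$ is a polynomial of degree at most four tending to $\rho_4$.

In the last two cases, $P_{c_N}$ is nonnegative on a fixed neighbourhood of $0$, and it is positive outside this neighbourhood for large $N$. By (F3) it is a sum of squares. Its Gram matrices are bounded because the $P_{c_N}$ are bounded. A convergent subsequence of their square roots gives $\gamma_N$.

*Step 2: subtracting squares of univariate polynomials.*

At a tame zero $\bar z$, the ideal $J(f)$ has finite codimension $\mu\ge1$. Let $I$ be the ideal of germs in $(z,c)$, $z\in M$, generated by the derivatives of $F$ along $M$. By (F5), the quotient by $I$ has $\mu$ generators over $\mathbb R\{c\}$. Multiplication by $z_i-\bar z_i$ acts on them by a matrix that is nilpotent at $c=0$. The Cayley–Hamilton theorem therefore gives a monic polynomial in $z_i$ that lies in $I$, has coefficients analytic in $c$, and equals $(z_i-\bar z_i)^\mu$ at $c=0$.

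Let $\chi_{N,i}(z_i)$ be the product of these polynomials over $\bar z\in Z$, taken at $c=c_N$. Let $\chi_N:=(\chi_{N,i})_{i=1}^{m+1}$, with limit $\chi$. Since $\partial f_N=2\gamma_N^\top\partial\gamma_N$, we have $\chi_N=T_N\gamma_N$ on $M$ near each $\bar z\in Z$, with convergent matrices $T_N$. For a small fixed $\delta>0$, the binomial series defines the convergent sequence $\hat\gamma_N:=(\mathrm{Id}-\delta T_N^\top T_N)^{1/2}\gamma_N$, and

$$f_N-\delta\chi_N^\top\chi_N=\hat\gamma_N^\top\hat\gamma_N\quad\text{on $M$ near }\bar z.$$

The complex zeros of $\chi$ form a finite real grid $Z'\supset Z$. Near every point of $Z'$, now in the ambient space, we have

$$f_N-\delta\chi_N^\top\chi_N=\hat\gamma_N^\top\hat\gamma_N+\eta_N^\top H\tag{2.1}$$

with convergent $\hat\gamma_N$ and $\eta_N$. At a point of $Z$ this holds because $H$ is part of a coordinate system. At another point of $Z'\cap M$, the limit of the left side is positive, and we take a square root. At a point outside $M$, we divide by a nonvanishing component of $H$. We pad the vectors $\hat\gamma_N$ with zeros to a common length.

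*Step 3: interpolation.*

The union of small polydiscs of equal radii around the points of $Z'$ is a product of planar open sets. For large $N$, the $i$th factor contains the roots of $\chi_{N,i}$. On this product, every holomorphic function is congruent modulo $(\chi_{N,1}^3,\dots,\chi_{N,m+1}^3)$ to a unique polynomial of degree less than $3\deg\chi_{N,i}$ in each $z_i$. This polynomial is given by Hermite's contour formula in each variable. Hence convergent sequences have real, convergent remainders.

Let $G_N$ and $K_N$ be the remainders of $\hat\gamma_N$ and $\eta_N$. By (2.1), the polynomial $f_N-\delta\chi_N^\top\chi_N-G_N^\top G_N-K_N^\top H$ has remainder zero. Division by the monic polynomials $\chi_{N,i}^3$ gives

$$f_N=G_N^\top G_N+\sum_i\chi_{N,i}^2(\delta+\chi_{N,i}R_{N,i})+K_N^\top H,\tag{2.2}$$

where all polynomials have bounded degrees and convergent coefficients.

*Step 4: making the coefficients positive.*

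Write (2.2) as $f_N=\alpha_N^\top e_N+K_N^\top H$, where

$$\alpha_N:=\big(G_N^\top G_N,\ (\chi_{N,i}^2)_i\big),\qquad e_N:=\big(1,\ (\delta+\chi_{N,i}R_{N,i})_i\big),$$

and let $\alpha,e$ be the limits. At each point of $M$ there is a skew-symmetric matrix $S$ such that $e+S\alpha$ has positive entries. On $Z$, take $S=0$. Elsewhere $\alpha\ge0$ and $\alpha^\top e=f>0$. The positive vector $e':=(f/\sum_i\alpha_i)(1,\dots,1)$ then satisfies $e'-e\perp\alpha$, so $e'-e=S\alpha$ for some skew-symmetric $S$.

The condition on $S$ is convex and open. A partition of unity and polynomial approximation thus give a skew-symmetric polynomial matrix $S(z)$ with $e+S\alpha>0$ on $M$. Now

$$f_N=\alpha_N^\top(e_N+S\alpha_N)+K_N^\top H.$$

The entries of $\alpha_N$ are sums of squares of bounded degree, and (∗) applies to the entries of $e_N+S\alpha_N$. This completes the proof. □

The next count follows the classification of minimum points in singularity theory [1,20].

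**Lemma 2.5.** *Let $D\ge10$, $d:=\dim V$ and $v\in V$. The polynomials in $\mathbb R[v]_D$ that are nonnegative on $V$ and have a non-tame zero over $v$ lie in a semialgebraic set of codimension at least $d+10$ if $v\notin\partial V$, and at least $(d-1)+6$ if $v\in\partial V$.*

**Proof.** The space $\mathbb R[v]_D$ maps linearly onto the $10$-jets of functions $\varphi$ on $V$ at $v$, so we count conditions on jets.

Let $v\notin\partial V$, and let the Hessian have corank $\kappa$. In one of finitely many ways, the coordinates split as $(y,t)$ with $t\in\mathbb R^\kappa$ and $\varphi_{yy}(0)$ invertible. The equation $\varphi_y(0)=0$ imposes $d-\kappa$ conditions. The reduced germ is $\rho(t)=\varphi(y(t),t)$, where $\varphi_y(y(t),t)=0$. Its $10$-jet depends rationally on that of $\varphi$. This dependence is a submersion, since adding a polynomial in $t$ to $\varphi$ adds the same polynomial to $\rho$. It remains to find $\kappa+10$ conditions on $\rho$.

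- If $\kappa=1$, then $\rho\equiv0$, which gives $11$ conditions.
- If $\kappa\ge3$, the vanishing of the $3$-jet gives $\binom{\kappa+3}{3}\ge\kappa+17$ conditions.
- If $\kappa=2$, the vanishing of the $3$-jet gives $10$ conditions, and $\rho_4$ has a repeated root. If this root is nonreal, then $\rho_4$ is the square of a quadratic form, and such squares have codimension $2$. If it is a real direction $t_0$, then $\rho\ge0$ also forces $\rho_5(t_0)=0$. These are three linear conditions for each $t_0$ in the projective line, again giving codimension $2$.

Let $v\in\partial V$. Use $d':=d-1$ tangential coordinates and the normal coordinate $\omega:=g$. Let $\kappa'$ be the corank of the tangential Hessian. Eliminating $d'-\kappa'$ tangential variables as above costs $d'-\kappa'$ conditions and leaves a germ $\rho(t,\omega)$ with $t\in\mathbb R^{\kappa'}$.

If $\rho_\omega(0)>0$, the reduced germ on $M$ is $\rho(t,0)$, and the previous count gives $d'+10$. Otherwise $\rho_\omega(0)=0$, the reduced germ is $\rho(t,w^2)$, and we need $\kappa'+6$ conditions.

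- If $\kappa'=0$, then $\rho\equiv0$, which gives $11$ conditions.
- If $\kappa'\ge2$, the $3$-jet of $\rho(t,0)$ vanishes, which gives $\binom{\kappa'+3}{3}\ge\kappa'+8$ conditions.
- If $\kappa'=1$, the coefficients of $1,t,t^2,t^3,\omega,t\omega$ vanish. The vanishing of the discriminant of the quartic part $c_1t^4+c_2t^2w^2+c_3w^4$ is a seventh condition. □

**Proof of Theorem 2.2.** (a) Each set $\{f_{j,\xi}\mid\xi\in\Xi\}$ satisfies the assumptions of Lemma 2.4. By positive homogeneity in $\xi$, there is $k_0\ge D/2$ such that

$$f_{j,(x,1)}\in Q_j^k\quad\text{for all }x\in X,\ j=1,\dots,q,\ k\ge k_0.\tag{2.3}$$

[**Not (i)** ⟹ **(ii)$_k$**] The nonempty convex set $\{(\wp_l^\top x-r_l)_l\mid x\in X\}$ misses the open negative orthant. Separation gives $\nu_l\ge0$ with sum $1$ such that $(\wp,r):=\sum_l\nu_l(\wp_l,r_l)$ satisfies $\wp^\top x\ge r$ on $X$. (This replaces the choice in [5] of a single index $l_0$, which in general depends on $x$.)

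As $X\ne\emptyset$, the closed cone $C$ does not contain $(0,-1)$. Hence $C+\mathbb R_+(0,1)$ is closed. By (F1),

$$-(\wp,r)=(0,\lambda_0)+\sum_{j,\iota}\mu_{j\iota}\big(a_j(v_{j\iota},u_{j\iota}),\,b_j(v_{j\iota},u_{j\iota})\big)$$

with $\lambda_0\ge0$, finitely many $\mu_{j\iota}\ge0$, and $(v_{j\iota},u_{j\iota})\in V_j\times U_j$. Then $L_j(f):=\sum_\iota\mu_{j\iota}f(v_{j\iota})$ and $\lambda_j^i:=\sum_\iota\mu_{j\iota}u_{j\iota}^i$ satisfy (ii)$_k$.

[**(ii)$_k$** ⟹ **Not (i)**] We have $L_j(1)\ge0$, and $(\lambda_j^i)_i=L_j(1)u_j$ for some $u_j\in U_j$. This is clear if $L_j(1)>0$. If $L_j(1)=0$, then $(\lambda_j^i)_i$ is a recession direction of the compact set $U_j$, so it is zero. For $x\in X$, (2.3) now yields

$$L_j\big(b_j^0-(a_j^0)^\top x\big)+\sum_i\lambda_j^i\big(b_j^i-(a_j^i)^\top x\big)\ \ge\ L_j(f_{j,(x,1)})\ \ge\ 0.$$

Summing over $j$ and using (ii)$_k$ gives $\sum_l\nu_l(\wp_l^\top x-r_l)\ge0$. Thus (i) fails.

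(b) Let $\mathcal D$ be the coefficient space, and fix $j$. Consider the triples consisting of a point of $\mathcal D$, a unit vector $\xi\in\mathbb R^{n+1}$ and a point $v\in V_j$, such that $f_{j,\xi}$ is nonnegative on $V_j$ and has a non-tame zero over $v$. They form a semialgebraic set, because tameness is expressed through the $4$-jet and isolatedness of the zero.

For fixed $\xi\neq0$, the map from $\mathcal D$ to $f_{j,\xi}\in\mathbb R[v]_D$ is affine and surjective. By Lemma 2.5, the triples with $v\notin\partial V_j$ form a set of dimension at most $\dim\mathcal D+n-10$. Those with $v\in\partial V_j$ form a set of dimension at most $\dim\mathcal D+n-6$. Under our assumption on $n$, the non-tame data therefore lie in a semialgebraic set of dimension less than $\dim\mathcal D$.

The set $\Delta$ is compact. Hence $C$ is closed if $0\notin\Delta$, and also if $0\in\operatorname{int}\Delta$. The data for which $0$ is a boundary point of $\Delta$ form a semialgebraic set. It has empty interior, since adding one constant vector to all $(a_j^0,b_j^0)$ translates $\Delta$. The Zariski closure of the union of these exceptional sets is a proper algebraic subset of $\mathcal D$. □

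We now show that the bounds on $n$ in part (b) are sharp. The obstruction comes from five minimizers collapsing along a circle.

**Theorem 2.6.** *Let $q=1$, $D\ge5$, and $(a_1^i,b_1^i)=0$ for $i\ge1$. In each case below there is a nonempty open set of data $(a_1^0,b_1^0)$ of degree at most $D$ for which $X\neq\emptyset$, $C$ is closed, and the stated conclusion holds.*

(a) *Let $V$ be the unit disc and $n\ge6$, or the unit sphere $S^2$ and $n\ge10$. Then for every $k\ge D/2$ there is $(\wp_1,r_1)$ for which both* (i) *and* (ii)$_k$ *hold with $p=1$.*

(b) *Let $V=S^2$ and $n\ge12$. Then the set $\Gamma$ of all $(\wp_1,r_1)$ for which* (i) *fails with $p=1$ is not a projection of a spectrahedron.*

**Proof.** We write $(a,b)$ for the data and put $f_x:=b-a^\top x$. For the disc, with $g=1-\|v\|^2$, the manifold $M$ is $S^2$ with $v_3=w$. Polynomials on the disc are then the polynomials on $S^2$ that are even in $v_3$. So we work on $S^2$ in all cases.

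Use the chart $\zeta:=v_2+\mathrm iv_3$ at $o:=(1,0,0)$, and put

$$b^*:=|\zeta|^4-\operatorname{Re}\zeta^5+(1-v_1)^3.$$

This function is positive on $S^2\setminus\{o\}$, and its last term is $O(|\zeta|^6)$ at $o$. According to the case, let $a^*$ consist of the first $6$, $10$ or $12$ of the functions

$$1,\ |\zeta|^2,\ \operatorname{Re}\zeta,\dots,\operatorname{Re}\zeta^4;\qquad\operatorname{Im}\zeta,\dots,\operatorname{Im}\zeta^4;\qquad\operatorname{Re}(\zeta\bar\zeta^2),\ \operatorname{Im}(\zeta\bar\zeta^2),$$

followed by zeros. For data near $(a^*,b^*)$, the point $x=(-1,0,\dots,0)$ satisfies $f_x>0$. Hence $X\ne\emptyset$ and $0\notin\Delta$, so $C$ is closed.

*Step 1: prescribing a $5$-jet.* Let $\phi$ be a real polynomial self-map of the plane, of degree at most two and near the identity, and let $e$ be a number near $1$. Let $\Psi$ be the Taylor polynomial of degree five of $e\,f_x\circ\phi$ at $0$. For the disc, we require $\phi$ to commute with conjugation, and we regard $\Psi$ as a map into the polynomials that are even in $\operatorname{Im}\zeta$. In case (b), we regard $c:=\phi(0)$ as a prescribed parameter.

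We claim that $\Psi$ is a submersion in $(x,e,\phi)$ at $(a,b,x,e,\phi)=(a^*,b^*,0,1,\mathrm{id})$. A variation $\eta$ of $\phi$ with $\eta(0)=0$ contributes $\operatorname{Re}[\eta(4\zeta\bar\zeta^2-5\zeta^4)]$, modulo terms of order six.

- Quadratic $\eta$ give all quintic forms divisible by $|\zeta|^2$.
- Modulo these, $\eta\in\mathbb C\bar\zeta$ gives the real and imaginary parts of $\zeta\bar\zeta^3$.
- The choices $\eta=\mathrm i\zeta$ and $\eta=\zeta$ give $5\operatorname{Im}\zeta^5$ and $4|\zeta|^4-5\operatorname{Re}\zeta^5$.
- Varying $e$ gives $|\zeta|^4-\operatorname{Re}\zeta^5$.

We thus obtain all quintic forms and all quartic forms divisible by $|\zeta|^2$. The twelve listed functions span a complement, which proves the claim in case (b). In case (a), constant variations $\eta$ replace the last two functions. For the disc, we average each variation with its reflection, which removes the functions $\operatorname{Im}\zeta^l$.

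*Step 2: a family of feasible points.* With $\varrho:=|\zeta|^2$, define

$$P_\varepsilon:=(\varrho-\varepsilon^2)^2+\varepsilon^5+\tfrac52\varepsilon^3(\varrho-\varepsilon^2)-\operatorname{Re}\zeta^5 .$$

Since $\operatorname{Re}\zeta^5\le\varrho^{5/2}$, Taylor's formula at $\varrho=\varepsilon^2$ gives $P_\varepsilon\ge\frac12(\varrho-\varepsilon^2)^2$ whenever $|\zeta|,\varepsilon\le\frac14$.

Choose a bounded neighbourhood $\mathcal N$ of $(a^*,b^*,0,1,\mathrm{id})$ and constants $K>0$ and $0<r_0\le\frac14$ such that, throughout $\mathcal N$,

$$|e\,f_x\circ\phi-\Psi|\le K\varrho^3\quad\text{for }|\zeta|\le r_0 .$$

Decrease $r_0$ so that $8Kr_0^2\le1$. Then shrink $\mathcal N$ so that $e>\frac12$ and $f_x>0$ on $S^2$ outside the image of $\{|\zeta|\le r_0\}$ under $\phi$.

By Step 1, the following holds for all data in a neighbourhood of $(a^*,b^*)$ and, in case (b), all small $c$. For every small $\varepsilon>0$ we can choose $(x_\varepsilon,e_\varepsilon,\phi_\varepsilon)$ within $\mathcal N$ such that $\Psi=P_\varepsilon+4K\varepsilon^6$. Fix such data, and put $\psi_\varepsilon:=e_\varepsilon f_{x_\varepsilon}\circ\phi_\varepsilon$. From $\varrho^3\le4(|\varrho-\varepsilon^2|^3+\varepsilon^6)$ we get

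$$\psi_\varepsilon\ge\tfrac12(\varrho-\varepsilon^2)^2-4K|\varrho-\varepsilon^2|^3\ge0\quad\text{for }|\zeta|,\varepsilon\le r_0 .$$

Hence $x_\varepsilon\in X$. Moreover,

$$\psi_\varepsilon(\varepsilon\mathrm e^{\mathrm i\theta})=\varepsilon^5(1-\cos5\theta)+O(\varepsilon^6).\tag{2.4}$$

*Step 3: the obstruction.* Let $O$ be a closed disc in the chart that contains the points $\phi_\varepsilon(0)$ in a compact subset of its interior. Let $W$ be a finite-dimensional space of functions that are smooth near $O$. We claim that the $f_{x_\varepsilon}$ cannot all be sums of squares of elements of $W$.

Suppose they are. Integration over $O$ bounds their Gram matrices with respect to a basis of $W|_O$. Hence $\psi_\varepsilon=\|\gamma_\varepsilon\|^2$, where the vector functions $\gamma_\varepsilon$ are bounded in $C^3$ on a fixed neighbourhood of $0$.

On the circle $|\zeta|=\varepsilon$, the function $\gamma_\varepsilon$ is within $O(\varepsilon^3)$ of its quadratic Taylor polynomial, which is a trigonometric polynomial of degree at most two in $\theta$. By (2.4), this polynomial is $O(\varepsilon^3)$ at the five nodes $\theta=2\pi l/5$. These five values determine it, so it is $O(\varepsilon^3)$ for all $\theta$. Thus $\psi_\varepsilon(-\varepsilon)=O(\varepsilon^6)$. But (2.4) gives $\psi_\varepsilon(-\varepsilon)=2\varepsilon^5+O(\varepsilon^6)$, a contradiction.

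*Step 4: conclusion.* For (a), let $W$ consist of the polynomials of degree at most $k$ on $S^2$. Step 3 gives $x\in X$ with $f_x\notin Q^k$. The cone $Q^k$ is closed, because integration over $V$ bounds Gram matrices, and every polynomial vanishing on the sphere is a multiple of $\|v\|^2-1$. So some $L\in(Q^k)^*$ satisfies $L(f_x)<0$. For $(\wp_1,r_1):=-(L(a),L(b))$, the point $x$ satisfies (i). Statement (ii)$_k$ holds with $L$ and $\lambda^i:=L(1)u^i$, for any $u\in U_1$.

For (b), we use the reduction to sums of squares of semialgebraic functions from [18,6]. Suppose that $\Gamma$ is a projection of a spectrahedron $\{\beta\mid B(\beta)\succeq0\}$. After restricting to its affine hull and removing the common kernel, we may assume that $B$ is strictly feasible. By semidefinite duality, every affine function that is nonnegative on $\Gamma$ pulls back to $c_0+\operatorname{tr}(YB(\beta))$, with $c_0\ge0$ and $Y\succeq0$.

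The points $-(a(v),b(v))$ lie in $\Gamma$. Choose lifts $\beta(v)$ of them semialgebraically. For $x\in X$, the function $(\wp,r)\mapsto\wp^\top x-r$ is nonnegative on $\Gamma$. Hence $f_x$ is a sum of squares from the space $W$ spanned by $1$ and the entries of $B(\beta(v))^{1/2}$. These semialgebraic functions are smooth on a dense open subset of $S^2$ [3]. Choosing $c$ in that subset contradicts Step 3. □

## 3. Applications to robust multiobjective optimization

Let $P$ be the matrix with rows $\wp_1^\top,\dots,\wp_p^\top$, and compare vectors componentwise. Consider the robust problem

$$\operatorname{Min}\{Px\mid x\in X\}\tag{RP}$$

and its dual

$$\operatorname{Max}\{r\in\mathbb R^p\mid\text{(ii)}_k\text{ holds for }(\wp_l,r_l)_{l=1}^p\}.\tag{RD}$$

A point $\bar x\in X$ is a *weakly Pareto solution* of (RP) if no $x\in X$ satisfies $Px<P\bar x$. Weakly Pareto solutions of (RD) are defined with the inequality reversed.

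**Theorem 3.1.** *Suppose that $X\ne\emptyset$, $C$ is closed and* (SR) *is tame, and let $k\ge k_0$. Then the following hold for every $P$.*

(a) (Optimality.) *A point $\bar x\in X$ is a weakly Pareto solution of* (RP) *if and only if $P\bar x$ is feasible for* (RD).

(b) (Weak duality.) *No $x\in X$ and no feasible point $r$ of* (RD) *satisfy $Px<r$.*

(c) (Strong duality.) *If $\bar x$ is a weakly Pareto solution of* (RP), *then $P\bar x$ is a weakly Pareto solution of* (RD).

(d) (Converse duality.) *If $PX+\mathbb R^p_+$ is closed and $\bar r$ is a weakly Pareto solution of* (RD), *then* (RP) *has a weakly Pareto solution $\bar x$ with $P\bar x\le\bar r$.*

**Proof.** By Theorem 2.2(a), a vector $r$ is feasible for (RD) exactly when no $x\in X$ satisfies $Px<r$. This gives (a) and (b), and together they give (c).

For (d), the vector $\bar r+\varepsilon(1,\dots,1)$ is infeasible for (RD) for every $\varepsilon>0$, so it lies in $PX+\mathbb R^p_+$. By closedness, $P\bar x\le\bar r$ for some $\bar x\in X$. By (b), no $x\in X$ satisfies $Px<P\bar x$. □

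For the generic data of Theorem 2.2(b), feasibility of (SR) is thus enough for one order $k$ to characterize weak Pareto optimality for all linear objectives at once.

## References

[1] V.I. Arnold, S.M. Gusein-Zade, A.N. Varchenko, Singularities of Differentiable Maps, Vol. I, Birkhäuser, 1985.

[2] A. Ben-Tal, L. El Ghaoui, A. Nemirovski, Robust Optimization, Princeton University Press, 2009.

[3] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

[4] S. Burgdorf, C. Scheiderer, M. Schweighofer, Pure states, nonnegative polynomials and sums of squares, Comment. Math. Helv. 87 (2012) 113–140.

[5] T.D. Chuong, Robust alternative theorem for linear inequalities with applications to robust multiobjective optimization, Oper. Res. Lett. 45 (2017) 575–580.

[6] H. Fawzi, The set of separable states has no finite semidefinite representation except in dimension 3×2, arXiv:1905.02575.

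[7] F. Guo, Y. Guo, G. Li, Theorems of the alternative and nonnegativity certificates for systems of Jensen-type polynomials with universal quantifiers, arXiv:2611.23656.

[8] F. Guo, X. Sun, Semidefinite programming relaxations for linear semi-infinite polynomial programming, Pac. J. Optim. 16 (2020) 395–418.

[9] J.W. Helton, J. Nie, Semidefinite representation of convex sets, Math. Program. 122 (2010) 21–64.

[10] T.-L. Kriel, M. Schweighofer, On the exactness of Lasserre relaxations and pure states over real closed fields, Found. Comput. Math. 19 (2019) 1223–1263.

[11] S. Kuhlmann, M. Marshall, N. Schwartz, Positivity, sums of squares and the multi-dimensional moment problem II, Adv. Geom. 5 (2005) 583–606.

[12] J.B. Lasserre, Convex sets with semidefinite representation, Math. Program. 120 (2009) 457–477.

[13] B. Malgrange, Ideals of Differentiable Functions, Oxford University Press, 1966.

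[14] M. Marshall, Representations of non-negative polynomials, degree bounds and applications to optimization, Canad. J. Math. 61 (2009) 205–221.

[15] J. Nie, Optimality conditions and finite convergence of Lasserre's hierarchy, Math. Program. 146 (2014) 97–121.

[16] C. Scheiderer, Sums of squares on real algebraic curves, Math. Z. 245 (2003) 725–760.

[17] C. Scheiderer, Semidefinite representation for convex hulls of real algebraic curves, SIAM J. Appl. Algebra Geom. 2 (2018) 1–25.

[18] C. Scheiderer, Spectrahedral shadows, SIAM J. Appl. Algebra Geom. 2 (2018) 26–44.

[19] K. Schmüdgen, The K-moment problem for compact semi-algebraic sets, Math. Ann. 289 (1991) 203–206.

[20] V.A. Vasil'ev, Asymptotic exponential integrals, Newton's diagram, and the classification of minimal points, Funct. Anal. Appl. 11 (1977) 163–172.
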